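# A Plateau Below the Glass Ceiling: Exact Asymptotics for HITS on Homophilic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how HITS treats a minority in the biased preferential attachment model. Stoica, Litvak and Chaintreau studied this question under a mean-field approximation, whereas we analyze the algorithm itself. We compute the limiting ratio of minority to majority authority scores, overall and in each indegree class, uniformly in the number of iterations. Overall, HITS always amplifies the degree bias. Within indegree classes, the predicted disadvantage holds only below an explicit degree threshold, and it reverses above it. We also find the composition of the ranking. In a network of $N$ nodes, there is an explicit $b\in(1/2,2/3)$ such that the minority share of the top $m$ positions vanishes for $m\ll N^b$ and converges to one explicit positive constant throughout $N^b\ll m\ll N$. Under the degree ranking, the share vanishes in both ranges.

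## 1 Introduction

Link analysis algorithms decide which pages, papers and people are seen first. When links are formed with a preference for popular and similar nodes, a minority collects less than its share of them and nearly disappears from the highest degrees [3]. A ranking algorithm may soften this inequality or add to it.

Stoica, Litvak and Chaintreau [1] examined HITS [2] in this setting. Their main theorem makes three statements under a mean-field approximation. The minority has a lower average authority score, the same holds within each indegree class, and the score ratio at equal indegree improves as homophily weakens. The approximation is carried out for a fixed number of iterations and comes without an error bound. We therefore ask: *which of these predictions hold for the scores that HITS really computes, and who occupies the top of the resulting ranking?*

**Our contributions:**

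- We prove the first prediction with an exact limit, uniformly over all iterations from the second one to convergence. (Theorem 3.1, part 1)
- We find the exact limit in each indegree class. It always exceeds the mean-field value, and it favors the minority at all large indegrees. Under weak homophily it favors the minority at every positive indegree. (Theorem 3.1, part 1, and Proposition 3.3)
- We pass from averages to ranks. The glass ceiling of HITS ends at rank of order $N^b$, and beyond it the minority share is asymptotically constant on all sublinear scales. (Theorem 3.1, part 2)
- We show that the mean-field factor of [1] is exactly the odds ratio between this constant and the minority's share of incoming links. (Proposition 3.2)

Complete proofs are in the Appendix.

## 2 Background and related work

### 2.1 Background and modeling choices

**The HITS algorithm.** Let $A_{wv}$ be the number of edges from $w$ to $v$, let $D$ be the vector of indegrees, and put $M=A^TA$. Starting from unit hub scores, the authority scores are

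$$a^{(t)}=M^{t-1}D,\qquad a^{(\infty)}=\lim_{t\to\infty}a^{(t)}/\|a^{(t)}\|_1. \tag{1}$$

The limit exists because $M$ is nonnegative and positive semidefinite. It is a principal eigenvector of $M$.

**Several edges per node.** The model in [1] gives each node $d$ outgoing edges by repeating a one-edge rule. We make this precise with the sequential convention of [14]: degrees are updated after each edge, and parallel edges are kept.

### 2.2 Related work

**Fairness in link analysis.** The preference of HITS for tightly knit communities was observed in [4, 5], and minority ranks in homophilic networks were simulated in [6]. Degree asymptotics for models with several types are known from [3, 7]. Rigorous results for PageRank were obtained by Antunes et al. [8] in the directed case and by Borgs et al. [9] in the undirected case. They use local limits, which do not determine the principal eigenvector. For HITS in this model, we know of no result beyond [1]. The quantities $q_{CC'}$ and $F$ below come from that paper.

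**Spectra and paths in scale-free graphs.** The largest degrees are known to govern the top eigenvalues and to localize their eigenvectors [10, 11, 12]. A ranking depends on the order of the vanishing coordinates, which localization leaves open. Das and Ghosh [13] found a phase transition for common neighbors in the one-type model. Here both of its phases occur in one graph.

We borrow several methods: the Pólya urn representation [14, 15], paths through layers of increasing degree [16], truncated path counting [17], the self-avoiding walk expansion of a resolvent [18], and anticoncentration in the spirit of Littlewood–Offord [19].

## 3 An exact theory of bias in HITS

### 3.1 Model and preliminaries

**The Biased Preferential Attachment Model (BPAM).** Fix an integer $d\ge2$, $r\in(0,1/2)$ and $\rho\in(0,1)$. Start with a blue node $1$, a red node $2$ and no edges. The *weight* of a node is $d$ plus its current indegree. Nodes $w=3,4,\dots$ arrive in turn.

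- *Minority and majority:* $w$ is red ($R$) with probability $r_R=r$ and blue ($B$) with probability $r_B=1-r$.
- *Preferential attachment:* $w$ sends $d$ edges, one at a time. For each, it proposes an older node with probability proportional to weight.
- *Homophily:* a proposal of the same color is accepted, and one of the other color is accepted with probability $\rho$. Rejected proposals are redrawn.

Let $G=G_N$ be the graph on the first $N$ nodes. The red share of the total weight converges to the solution $\alpha$ of

$$2\alpha=r+rp_{RR}+(1-r)p_{BR},\qquad p_{RR}=\frac{\alpha}{\alpha+\rho(1-\alpha)},\quad p_{BR}=\frac{\rho\alpha}{\rho\alpha+1-\alpha}. \tag{2}$$

Put $p_{CB}=1-p_{CR}$, $\alpha_R=\alpha$ and $\alpha_B=1-\alpha$. Color $C$ receives a share $s_C=2\alpha_C-r_C$ of the edges, and its degrees grow with exponent $K_C=s_C/(2\alpha_C)$. We write $b=K_B$. Lemma A.1 shows that

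$$0<K_R<\tfrac12<b<\tfrac23,\qquad K_R+b<1. \tag{3}$$

Define

$$J_{CC'}=r\,p_{RC}\,p_{RC'}+(1-r)\,p_{BC}\,p_{BC'},\qquad q_{CC'}=\frac{J_{CC'}}{s_C},\qquad q=q_{BR},\qquad F=\frac{q_{RB}}{q_{BB}}. \tag{4}$$

Thus $q$ is the chance that a node cited together with a blue node is red. The mean-field ratio of red to blue scores at equal indegree is $F$ [1]. Finally, let

$$g_k(K)=\sum_{i=1}^k\prod_{j=i}^k\frac{1+K(d+j)}{b+K(d+j)},\qquad \Phi_k=F\,\frac{g_k(K_R)}{g_k(K_B)}. \tag{5}$$

### 3.2 Bias in HITS: beyond the mean field

Write $\overline{a^{(t)}(C)}$ for the average score of the nodes of color $C$, and $\overline{a^{(t)}(C,k)}$ for the average over those of indegree $k$.

**Theorem 3.1.** *In the BPAM, the following limits hold in probability as $N\to\infty$.*

1. *(Scores.) For each fixed $k\ge1$, uniformly over $t\in\{2,3,\dots,\infty\}$,*
$$\frac{\overline{a^{(t)}(R)}}{\overline{a^{(t)}(B)}}\to\frac{1-r}{r}\cdot\frac{(d-1)q}{d-(d-1)q},\qquad \frac{\overline{a^{(t)}(R,k)}}{\overline{a^{(t)}(B,k)}}\to\Phi_k .$$

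2. *(Ranks.) Let $T$ consist of the $m=m(N)\ge1$ nodes with the largest scores $a^{(\infty)}$, with ties broken arbitrarily. Then*
$$\frac{|T\cap R|}{m}\to\begin{cases}0&\text{if } m\ll N^b,\\ q&\text{if } N^b\ll m\ll N.\end{cases}$$
*If $m\ll N^{2-1/b}$, then $T$ contains no red node with probability tending to one. Under the indegree ranking, the red share of the top $m$ tends to $0$ for every $m\ll N$.*

The next two propositions describe these limits.

**Proposition 3.2.** *We have $0<q<s_R<r$ and*
$$\frac{q}{1-q}=F\cdot\frac{s_R}{1-s_R}.$$
*As $\rho$ runs from $0$ to $1$, the factor $F$ increases strictly from $0$ to $1$.*

The first limit in Theorem 3.1 is therefore strictly below the limiting ratio of average indegrees, $\frac{1-r}{r}\frac{s_R}{s_B}$, which is itself below $1$. The monotonicity of $F$ is stated in [1]. We include a proof that accounts for the dependence of $\alpha$ on $\rho$.

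**Proposition 3.3.** *We have $F<\Phi_1<\Phi_2<\cdots$ and $\Phi_k\asymp k^{(1-b-K_R)/K_R}\to\infty$. Hence $\Phi_k<1$ exactly when $k$ is below a finite threshold $k^*$. For fixed $r$ and $d$:*

1. *$k^*\to\infty$ as $\rho\to0$;*
2. *if $\rho$ is close enough to $1$, then $\Phi_k>1$ for all $k\ge1$;*
3. *for no $k$ is $\Phi_k$ monotone in $\rho$.*

So the two predictions of [1] about equal indegrees do not carry over in general from the approximation to the model.

**Intuition.** After one iteration, almost all score is passed on by a few old blue nodes. A node profits when it is cited together with them, and early citers cite them more often than late ones. Red degrees grow more slowly, so a red node of indegree $k$ tends to have older citers than a blue node of indegree $k$. The mean-field approximation averages out these ages, and $g_k$ restores them.

The plateau has a different cause. A blue node of large degree and high score lifts all the nodes cited together with it. Most of them have small degree, and a fraction $q$ of them are red. Beyond rank $N^b$, such groups fill almost all of the top $m$. We show that the cutoff at rank $m$ splits a negligible part of these groups, so their proportion $q$ is inherited by the ranking.

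For example, $r=0.3$ and $\rho=0.1$ give $s_R\approx0.27$, $q\approx0.10$ and $b\approx0.51$. With $b$ so close to $1/2$, convergence may be slow, and we make no claim about small networks.

## 4 Conclusions and future directions

Whether HITS is less fair than the degree ranking depends on what is measured. It always gives the minority a smaller share of the total score. Yet on the scales $N^b\ll m\ll N$ it gives the minority a positive share of the positions, which the degree ranking does not.

The theorem leaves open the windows $m\asymp N^b$ and $m\asymp N$, and the ranking after finitely many iterations. Rates of convergence and models with varying outdegrees would be the next steps toward a comparison with data.

## Appendix

An edge runs from its *tail* to its *head*, and its color is that of its head. Distinct edges with the same tail are *siblings*. A *link* is an ordered pair of siblings, and it links their heads. If $W_{uv}$ counts the links from $u$ to $v$, then
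$$M=\operatorname{diag}(D)+W,\qquad M\mathbf 1=dD.$$
For a vector $x$ we write $x(S)=\sum_{v\in S}x_v$. "Whp" means with probability tending to one.

### A.1 Asymptotics of the BPAM

The convergence to $\alpha$ is known [3, 7]. We need a summable error, so we give the argument.

**Lemma A.1.** *Equation (2) has a unique solution $\alpha\in(0,1)$, which is smooth in $\rho\in(0,1]$. For $\rho<1$ we have $r/2<\alpha<r$, and (3) holds. The red share $\hat\alpha_n$ of the weight of $G_n$ satisfies $\hat\alpha_n\to\alpha$ and $\sum_n|\hat\alpha_n-\alpha|/n<\infty$ almost surely.*

*Proof.* Let $X=x+\rho(1-x)$, $Y=\rho x+1-x$ and $f(x)=\frac12\big(r+rx/X+(1-r)\rho x/Y\big)$. Then
$$\frac{2(f(x)-x)}{x(1-x)}=\frac rx-\frac{1-r}{1-x}+(1-\rho)\Big(\frac rX-\frac{1-r}Y\Big).$$
The right side has negative derivative and runs from $+\infty$ to $-\infty$. So it has a unique zero $\alpha$, which is simple and hence smooth in $\rho$. For $\rho<1$ it is negative at $x=r$, so $\alpha<r$. Equation (2) gives $\alpha>r/2$.

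Since $K_C=1-r_C/(2\alpha_C)$, we get $0<K_R<\frac12<b<\frac1{2-r}<\frac23$. Moreover $\alpha K_R+(1-\alpha)b=\frac12$ and $\alpha<\frac12$, so $K_R+b<1$.

The total weight of $G_n$ is $2d(n-1)$. Hence $\hat\alpha_{n+1}-\hat\alpha_n$ is $O(1/n)$ and has conditional mean $(f(\hat\alpha_n)-\hat\alpha_n)/n+O(n^{-2})$. As the zero is simple and $f(0)>0$, $f(1)<1$, there is $c\in(0,\frac12)$ with $(x-\alpha)(f(x)-x)\le-c(x-\alpha)^2$ on $[0,1]$. Therefore
$$\mathbb E(\hat\alpha_{n+1}-\alpha)^2\le(1-2c/n)\,\mathbb E(\hat\alpha_n-\alpha)^2+O(n^{-2}).$$
This gives $\mathbb E|\hat\alpha_n-\alpha|=O(n^{-c})$, so the series converges almost surely. Since the steps are $O(1/n)$, convergence of the series forces $\hat\alpha_n\to\alpha$. ∎

**Lemma A.2.** *There are a $\sigma$-field $\mathcal F$, containing all node and edge colors, and $\mathcal F$-measurable numbers $\Gamma_v>0$, such that the following hold almost surely.*

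(a) *Given $\mathcal F$, the heads are independent. An edge of color $C$ with tail $w$ has head $v\in C$, $v<w$, with probability*
$$(1+o(1))\,\frac{K_C\Gamma_v}{d\,s_C}\,v^{-K_C}w^{K_C-1}.$$
*The first factor is positive, depends only on $w$ and $C$, and tends to $1$ as $w\to\infty$.*

(b) *For $i\ne j$, the tails whose $i$th and $j$th edges have colors $C$ and $C'$ have asymptotic density $J_{CC'}$.*

(c) *$N^{-1}\sum_{v\le N,\,v\in C}\delta_{(v/N,\Gamma_v)}$ converges weakly to $r_C\,\mathrm{Unif}[0,1]\otimes\mathrm{Gamma}(d,1)$, and $\sum_{v\le n}\Gamma_v^3=O(n)$.*

(d) *The numbers $\Gamma_vv^{-b}$, $v\in B$, are distinct.*

*Proof.* The law of the next color depends only on earlier colors, so we may sample all colors first. Lemma A.1 and the strong law for bounded martingale differences give (b).

For $v\ge3$, let $Z_v$ be the weight in $G_v$ of the older nodes of the color of $v$. Consider the later edges of this color whose head is at most $v$. Their choices between $v$ and the older nodes form a Pólya urn started from $(d,Z_v)$. A head can be generated by consulting these urns from the youngest node downward, with independent urns for different $v$.

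By de Finetti's theorem, the draws of urn $v$ are independent coin tosses given a bias $\psi_v\sim\mathrm{Beta}(d,Z_v)$. The biases are independent given the colors. Put $\psi_1=\psi_2=1$, and let $\mathcal F$ be generated by the colors and the biases. With
$$S_C(n)=\prod_{3\le u\le n,\ u\in C}(1-\psi_u)^{-1},$$
the probability in (a) equals $\psi_vS_C(v)/S_C(w-1)$.

Given the colors, $-\log(1-\psi_v)$ has mean $d/Z_v+O(v^{-2})$ and variance $O(v^{-2})$. Also $Z_v=2dv\big(\alpha_C+O(|\hat\alpha_v-\alpha|)\big)+O(1)$, and $\sum_v(\mathbf 1_{v\in C}-r_C)/v$ converges. By Lemma A.1, $\log S_C(n)-\frac{r_C}{2\alpha_C}\log n$ converges. Thus $S_C(n)\sim\sigma_Cn^{1-K_C}$ for some $\sigma_C\in(0,\infty)$.

Set $\Gamma_v=2d\alpha_Cv^{K_C}\psi_vS_C(v)/\sigma_C$. This gives (a), and $\Gamma_v\sim Z_v\psi_v$. Given the colors, the variables $Z_v\psi_v$ are independent, have uniformly bounded moments of each order, and converge in law to $\mathrm{Gamma}(d,1)$. The strong law gives (c). Finally, $\psi_vS_B(v)$ has a density given the colors and the earlier biases, which gives (d). ∎

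**From now on we condition on $\mathcal F$.** Probabilities are conditional, and constants, including those in $\lesssim$, may depend on $\mathcal F$. By bounded convergence, it suffices to prove the theorem under this conditioning. Put
$$\kappa=\frac b{1-b}>1,\qquad z_0=N^{b-1},\qquad \mu_v=\Gamma_v(N/v)^b,\qquad H(x)=\{v\le N:\ v\le Nx^{1+\kappa}\}.$$
Then
$$\mu(H(x))\lesssim Nx,\qquad \sum_{v\notin H(x)}\mu_v^2\lesssim N\max(x,z_0)^{1-\kappa}\le N^{2b},\qquad \mu(S)\lesssim N(|S|/N)^{1-b}. \tag{6}$$
The first two bounds follow from (c) by partial summation. The third follows from them by Cauchy–Schwarz on $S\setminus H(x)$, with $x=(|S|/N)^{1-b}$.

By (a) and (b), for an edge $e$ with tail $w$, and uniformly in $v\in C$,
$$\mathbb P(e\to v)\lesssim\mu_vN^{-b}w^{b-1},\qquad \mathbb ED_v=\Gamma_v\big((1+o(1))(N/v)^{K_C}-1\big). \tag{7}$$
Summing over tails gives
$$\mathbb EW_{uv}\lesssim\mu_u\mu_v/N,\qquad\text{and for red }v,\quad \mathbb EW_{uv}\lesssim\mu_uN^{-b}\,\Gamma_vv^{b-1}. \tag{8}$$
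The second bound uses $\sum_{w>v}w^{K_R+b-2}\lesssim v^{K_R+b-1}$, which holds by (3).

Let $Y_u=\sum_{v\in R}W_{uv}$. Again by (a) and (b), uniformly over blue $u=o(N)$,
$$\mathbb ED_u\sim\mu_u,\qquad \mathbb EY_u\sim(d-1)q\,\mu_u. \tag{9}$$
Each of $D_u$, $Y_u$ and $W_{uv}$ is a sum over tails of independent variables in $[0,d^2]$. So its variance is at most $d^2$ times its mean. In particular, since $K_R<\frac12$,
$$\mathbb E\sum_{v\in R}D_v^2\lesssim N. \tag{10}$$

Let $\xi_v=\Gamma_vv^{-b}$ for blue $v$, and $\xi_v=0$ for red $v$. Then $\xi\in\ell^2$.

**Lemma A.3.** *In probability, $\|N^{-b}D-\xi\|_2\to0$ and $N^{-b}\|W\|\to0$.*

*Proof.* Each coordinate of $N^{-b}D$ converges by (7) and Chebyshev's inequality. Also $\mathbb E\sum_{v>j}D_v^2\lesssim N+N^{2b}j^{1-2b}$, which proves the first claim. For the second, (6) and (8) give $\mathbb E\sum_{u,v}W_{uv}^2\lesssim N^{4b-2}+N=o(N^{2b})$. ∎

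### A.2 Average authority scores

Let $C_k$ be the set of nodes of color $C$ and indegree $k$.

**Lemma A.4.** *Fix $k\ge1$ and a blue node $u$. In probability, $|C_k|/N$ converges to a constant $\pi_{C,k}>0$, and*
$$\frac1{D_u}\sum_{v\in C_k}M_{uv}\to\frac{(d-1)b}{d\,s_B}\;q_{CB}\;\pi_{C,k}\;g_k(K_C).$$

*Proof.* Write $K=K_C$ and $U=\sum_{v\in C_k\setminus\{u\}}W_{uv}$. Whp $u\notin C_k$, and then $U$ is the sum in question.

*Variances.* We use the Efron–Stein inequality [20, Theorem 3.1] in the form $\operatorname{Var}U\le\sum_e\mathbb E(U-U_e)^2$, where $U_e$ is computed with edge $e$ deleted. A deletion changes $U$ by at most $d(k+1)$. It changes $U$ only if the head of $e$ is $u$, or is a node of indegree at most $k+1$ linked to $u$. There are $O(D_u)$ such edges, so $\operatorname{Var}U=O(N^b)$. Likewise $\operatorname{Var}|C_k|=O(N)$.

*Means.* Take independent $x\sim\mathrm{Unif}[0,1]$ and $\Gamma\sim\mathrm{Gamma}(d,1)$. Given these, let $\Pi$ be a Poisson process on $(x,1)$ with intensity $\Gamma Kx^{-K}y^{K-1}\,dy$.

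For $v\ge\varepsilon N$, the squared probabilities that the edges hit $v$ sum to $O(\Gamma_v^2/N)=o(1)$. So $D_v$ is asymptotically Poisson with the mean in (7), also when two specified edges are left out. Lemma A.2(c) gives $\mathbb E|C_k|/N\to\pi_{C,k}:=r_C\,\mathbb P(|\Pi|=k)$.

A link from $u$ to $v$ contributes to $U$ when exactly $k-1$ other edges hit $v$. The nodes $v<\varepsilon N$ contribute to $\mathbb EU/N^b$ at most a constant times
$$N^{-b}\sum_{w\le N}w^{b-1}\min\{1,(\varepsilon N/w)^{1-K}\},$$
which vanishes as $N\to\infty$ and then $\varepsilon\to0$. For the other nodes we use Lemma A.2(a)–(c) and obtain
$$\frac{\mathbb EU}{\mu_u}\to\frac{(d-1)\,b\,J_{BC}}{d\,s_Bs_C}\,r_C\;\mathbb E\Big[\mathbf 1_{|\Pi|=k-1}\int_x^1y^{b-1}\,\Gamma Kx^{-K}y^{K-1}dy\Big].$$
By the Mecke formula for Poisson processes, the last expectation equals $\mathbb E\big[\mathbf 1_{|\Pi|=k}\sum_{y\in\Pi}y^{b-1}\big]$.

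In the time $s=\log(y/x)$, the process $\Pi$ is a pure birth process with rate $K(d+j)$ in state $j$ [21]. Indeed, given its history with $j$ points by time $s$, the mean of $\Gamma$ is $(d+j)e^{-Ks}$. The process is stopped at the independent $\mathrm{Exp}(1)$ time $\log(1/x)$.

Given that it stops in state $k$, the times $E_0,\dots,E_k$ spent in the states are independent exponentials with rates $1+K(d+j)$. The $i$th point satisfies $\log(1/y)=E_i+\dots+E_k$, and
$$\mathbb Ee^{(1-b)E_j}=\frac{1+K(d+j)}{b+K(d+j)}.$$
So the expectation equals $\mathbb P(|\Pi|=k)\,g_k(K)$. Since $J_{BC}/s_C=q_{CB}$ and $D_u/\mu_u\to1$, the lemma follows. ∎

**Proof of Theorem 3.1, part 1.** Let $n_t=\|a^{(t)}\|_1=\mathbf 1^TM^t\mathbf 1/d$. Then $\nu_t(u)=dD_u\,a^{(t)}(u)/n_{t+1}$ is a probability vector, and for every set $S$,
$$\frac{a^{(t+1)}(S)}{n_{t+1}}=\sum_{u:\,D_u>0}\nu_t(u)\,\frac{\sum_{v\in S}M_{uv}}{dD_u}. \tag{11}$$
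The fractions on the right lie in $[0,1]$.

Let $I$ be the set of blue nodes up to $j$. As $M$ is positive semidefinite, Cauchy–Schwarz shows that $n_{t+1}/n_t$ is nondecreasing. Also $n_3/n_2\ge\sum D_u^3/\sum D_u^2$. Therefore
$$\nu_1(I^c)=\frac{\sum_{u\notin I}D_u^2}{\sum_uD_u^2},\qquad \sup_{t\ge2}\nu_t(I^c)\le d\,\max_{u\notin I}D_u\,\frac{\sum_uD_u^2}{\sum_uD_u^3}.$$
By Lemma A.3, both right sides converge in probability to numbers that vanish as $j\to\infty$.

For $S=R$ and each $u\in I$, the fraction in (11) tends to $(d-1)q/d$ by (9). For $S=C_k$ its limit is given by Lemma A.4, and it does not depend on $u$. Hence (11) converges to these same limits uniformly in $t\ge1$, and so does $a^{(\infty)}(S)$. Dividing by the sizes of the classes gives both claims. ∎

### A.3 A detailed analysis of the limits

**Proof of Proposition 3.2.** Write $P=p_{RR}$ and $Q=p_{BR}$, so that $P>Q$ and $s_R=rP+(1-r)Q$. With $V=r(1-r)(P-Q)^2$, we have $J_{BR}=s_Rs_B-V$ and $J_{BB}=s_B^2+V$. So $0<q<s_R=2\alpha-r<r$. The odds identity follows from (4), and
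$$F=\frac{1-V/(s_Rs_B)}{1+V/s_B^2}. \tag{12}$$
Now $(P-Q)/s_R$ is an increasing function of $P/Q$, and $(P-Q)/s_B$ is an increasing function of $(1-Q)/(1-P)$. It therefore suffices to show that $P$ strictly decreases and $Q$ strictly increases with $\rho$.

Let $\tau=-\log\rho$ and $\zeta=\log\frac\alpha{1-\alpha}$. The log-odds of $P$ and $Q$ are $\zeta+\tau$ and $\zeta-\tau$. Take $X,Y$ from Lemma A.1 at $x=\alpha$, and put $\gamma_R=r\rho/X^2$ and $\gamma_B=(1-r)\rho/Y^2$. Differentiating (2) in $\tau$ gives
$$2\zeta'=\gamma_R(\zeta'+1)+\gamma_B(\zeta'-1),\qquad\text{so}\qquad \zeta'=\frac{\gamma_R-\gamma_B}{2-\gamma_R-\gamma_B}. \tag{13}$$
Here $\gamma_R<1$, because $X^2\ge4\rho\alpha(1-\alpha)>\rho r$. Also $\gamma_B<1$, because $Y>\rho$ and $Y>1-r$. Thus $|\zeta'|<1$, as required.

As $\rho\to0$, we have $P\to1$ and $Q\to0$, so $F\to0$. As $\rho\to1$, we have $P-Q=O(1-\rho)$, so (12) gives $F=1-O((1-\rho)^2)$. ∎

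**Proof of Proposition 3.3.** Keep $b$ fixed and regard $K$ as a variable. Put $\delta=1-b-K$, $g_0=0$ and
$$h_k=\frac{g_k}{1+K(d+k)}.$$
By (5), $h_k=(1+g_{k-1})/(b+K(d+k))$ for $k\ge1$. Hence
$$h_k-h_{k-1}=\frac{1+\delta h_{k-1}}{b+K(d+k)},\qquad 1+\delta h_k=\prod_{j=1}^k\Big(1+\frac{\delta}{b+K(d+j)}\Big).$$
All factors are positive, so $h_k$ increases strictly. The product is of order $k^{\delta/K}$. By (3), $\delta>0$ at $K=K_R$ and $\delta<0$ at $K=K_B$. Thus $h_k(K_R)\asymp k^{(1-b-K_R)/K_R}$ and $h_k(K_B)\asymp1$, which gives the order of $\Phi_k$.

Let $L_k=-\partial_K\log g_k$, so that $\log(\Phi_k/F)=\int_{K_R}^{K_B}L_k\,dK$. Differentiating the recursion for $g_k$ gives $L_1=\eta_1$ and
$$L_k=\frac{\eta_k+g_{k-1}L_{k-1}}{1+g_{k-1}},\qquad\text{where}\quad \eta_k=\frac{(1-b)(d+k)}{1+K(d+k)}\,h_k .$$
The sequence $\eta_k$ is positive and strictly increasing. By induction, $L_{k-1}<L_k\le\eta_k$. Hence $F<\Phi_1<\Phi_2<\cdots$.

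The factors in (5) lie between $1$ and $2$, so $\Phi_k\le2^kF\to0$ as $\rho\to0$. This proves item 1.

At $\rho=1$ we have $\alpha=r$, and (13) gives $\zeta'=2r-1\ne0$. So near $\rho=1$,
$$K_B-K_R=\frac{r-\alpha}{2\alpha(1-\alpha)}\asymp1-\rho.$$
Since $L_1$ stays bounded away from $0$, we get $\log\Phi_1\ge c(1-\rho)-O((1-\rho)^2)>0$, which proves item 2. Finally, $\Phi_k$ tends to $0$ as $\rho\to0$, tends to $1$ as $\rho\to1$, and exceeds $1$ somewhere in between. This proves item 3. ∎

### A.4 The principal eigenvector

Let $\star$ be the node that maximizes $\xi$. It is unique by Lemma A.2(d). A prime on a matrix or vector means that the index $\star$ is removed.

Let $\mathcal G$ be the event that both quantities in Lemma A.3 are at most $\varepsilon_N$, where $\varepsilon_N\to0$ so slowly that $\mathcal G$ holds whp. On $\mathcal G$, the top eigenvalue of $M$ satisfies $\lambda\sim\xi_\star N^b$, and $\|M'\|\le(1-c)\lambda$ for a constant $c>0$. So $\lambda$ is simple, and $a^{(\infty)}$ can be rescaled to a vector $a$ with $a(\star)=1$. Then
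$$a'=(\lambda-M')^{-1}(W_{\cdot\star})',\qquad \|a'\|_2\lesssim\|W_{\cdot\star}\|_2/\lambda=o(1),\qquad \lambda a(v)\ge M_{vu}\,a(u). \tag{14}$$
All statements about $a$ are made on $\mathcal G$.

A *chain* of length $j$ is a sequence of $j$ links with distinct tails that successively link distinct nodes $v_0,\dots,v_j$. By independence, the expected number of chains through given nodes is at most $\prod_i\mathbb EW_{v_{i-1}v_i}$. For a large constant $c_1\ge1$, set $\bar a(\star)=1$, and for $v\ne\star$ set
$$\bar a(v)=\sum_{j\ge1}(c_1N^{-b})^j\,\#\{\text{chains of length }j\text{ from }v\text{ to }\star\}.$$
Let $\bar a^{\ge2}$ be the part with $j\ge2$. By (6) and (8), each intermediate node multiplies the bound on the expectation by $O(N^{b-1})$. Hence, for $v\ne\star$,
$$\mathbb E\bar a(v)\lesssim\mu_v/N,\qquad\text{and for red }v,\quad \mathbb E\bar a^{\ge2}(v)\lesssim\Gamma_vv^{b-1}/N. \tag{15}$$

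Write $G-w$ for $G$ without the edges sent by $w$. Let $\bar a_w\le\bar a$ be the same sum in $G-w$. It is independent of the edges of $w$.

**Lemma A.5.** *On $\mathcal G$ we have $a\le\bar a$. Suppose that $w$ has distinct heads $u,v_1,\dots,v_{d-1}$, with all $v_i\ne\star$, and put $\Sigma_w=\sum_i\bar a_w(v_i)$. Then each $v=v_i$ satisfies*
$$a(u)\le\lambda a(v)\le\lambda\bar a_w(v)+\big(1+O(D_v/\lambda)\big)\big(a(u)+\Sigma_w\big). \tag{16}$$

*Proof.* Consider the bipartite graph with one copy of each node as a tail and one as a head. Expanding the inverse in (14) writes $a(v)$ as a sum over walks from $v$, stopped on first reaching the head $\star$, with weight $\lambda^{-1/2}$ per step.

Decomposing at last visits turns such a walk into a self-avoiding path, with a closed walk avoiding $\star$ inserted at every vertex but the last. The closed walks at one vertex have total weight at most $\sum_i(\|M'\|/\lambda)^i\le1/c$. A chain of length $j$ therefore accounts for weight at most $(c^2\lambda)^{-j}$. This proves $a\le\bar a$ when $c_1$ is large enough.

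Let $M_w$ be the matrix $M$ of $G-w$, let $\chi$ be the indicator vector of the heads of $w$, and let $h=a(u)+\sum_ia(v_i)$. The eigenvector equation gives
$$a'=(\lambda-M_w')^{-1}\big((M_w)_{\cdot\star}\big)'+h\,(\lambda-M_w')^{-1}\chi'.$$
The first term is at most $\bar a_w$, by the same expansion. For the second, use
$$(\lambda-M_w')^{-1}=\lambda^{-1}\big(I+M_w'(\lambda-M_w')^{-1}\big).$$
Row $v$ of $M_w'$ has norm at most $dD_v$, so
$$a(v)\le\bar a_w(v)+\big(1+O(D_v/\lambda)\big)h/\lambda .$$
Summing over the $v_i$ and using $1\le D_{v_i}\le\lambda$ gives $h\le(1+O(1/\lambda))(a(u)+\Sigma_w)$. This proves the upper bound in (16). The lower bound is in (14). ∎

For lower bounds, let $H^+(x)$ consist of the blue $v\in H(x)$ with $\Gamma_v\ge1$. By Lemma A.2(c), there is a constant $c_0$ such that for $c_0z_0\le x\le1$,
$$\star\in H(x),\qquad |H^+(x)|\gtrsim Nx^{1+\kappa},\qquad \mu_v\ge x^{-\kappa}\ \text{ for }v\in H^+(x). \tag{17}$$

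There are $\gtrsim N$ tails in $(N/2,N]$ whose first two edges are blue. A *pool* is a fixed set of such tails, so disjoint pools are independent. A member of a pool *joins* $u$ to $v$ if its first two heads are $u$ and $v$. For blue $u,v\le N/2$, this has probability $\gtrsim\mu_u\mu_v/N^2$.

For a fixed set $S$, the events "the pool joins some node of $S$ to $v$" are pairwise negatively correlated in $v$, because each tail has only one second head. The number of these events that occur thus has variance at most its mean.

### A.5 The plateau

Throughout this subsection, $z=m/N$ satisfies $z_0\ll z\ll1$, and $\theta_m$ is the $m$th largest entry of $a$. Fix $c_2\ge1$ with $\lambda\le c_2N^b$ on $\mathcal G$. For a large constant $L$, define
$$y_1=Lz,\qquad y_{i+1}=L^iy_i^\kappa .$$
As $\sum_i i\kappa^{-i}<\infty$, we have $y_i\le y_1^{\kappa^{i-1}/2}$ for large $N$. Let $\ell\ge1$ be the first index with $y_{\ell+1}<c_0z_0$. Then $\ell=O(\log\log N)$. Put
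$$\theta=(c_2N^b)^{-\ell-1}\,z_0/y_{\ell+1}.$$

**Lemma A.6.** *We have $\theta_m\ge\theta$ with probability $1-O(1/L)-o(1)$.*

*Proof.* Take disjoint pools numbered $0,\dots,\ell$, where pool $i$ has size $\gtrsim2^{-i}N$. Fix $u_1\in H^+(y_1)$. For $i<\ell$, look in pool $i$ for a tail that joins $u_i$ to some $u_{i+1}\in H^+(y_{i+1})$. By (17), this fails with probability at most
$$\exp\big(-c\,2^{-i}y_i^{-\kappa}y_{i+1}\big)=\exp\big(-c(L/2)^i\big).$$
The number of tails in pool $\ell$ that join $u_\ell$ to $\star$ has mean
$$\gtrsim2^{-\ell}y_\ell^{-\kappa}z_0=(L/2)^\ell z_0/y_{\ell+1}\gtrsim L .$$
By Chebyshev's inequality, it is at least $z_0/y_{\ell+1}$ with probability $1-O(1/L)$. If all steps succeed, (14) gives $a(u_1)\ge\lambda^{-\ell}z_0/y_{\ell+1}$.

By Markov's inequality, with probability $1-O(1/L)$ the successful starting nodes form a set $S$ containing half of $H^+(y_1)$. Then $\mu(S)\gtrsim Ny_1$. There are $\gtrsim N$ blue nodes $v\le N/2$ with $\Gamma_v\ge1$, and pool $0$ joins $S$ to each of them with probability $\gtrsim y_1$. So whp $\gtrsim Ny_1=Lm$ nodes have score at least $\theta$. For large $L$, this number exceeds $m$. ∎

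Say that a node is *near* a set if it belongs to the set or is linked to it. By (6) and (7), the expected number of nodes near $H(x)$ is $O(Nx)$.

**Lemma A.7.** *There is a constant $\Delta\ge1$ with the following property. Let $x_1,x_2,\ldots>0$ satisfy $x_{i+1}=x_i^\kappa/\Delta$ for $i\ge2$, and suppose that $x_1,\dots,x_n\ge c_0z_0$, where $n\ge1$. Put*
$$\tau=(c_2N^b)^{-n-1}z_0/x_{n+1},\qquad \beta=Nx_1^{1-\kappa}x_2.$$
*Then the expected number of nodes $v$ that are not near $H(x_1)$ and have $\bar a(v)\ge\tau$ is $O(\beta)$, uniformly in $n$ and in the sequence.*

*Proof.* Call a chain $v_0,\dots,v_j$ *slow* if $v_i\notin H(x_i)$ for $1\le i<j$. By (6) and (8), there is a constant $c_3\ge1$ such that the expected number of slow chains of length $j$ ending in a set $S$ is at most
$$c_3^j\,\mu(S)\prod_{i=1}^{j-1}\max(x_i,z_0)^{1-\kappa}.$$
For $j\ge2$, the recursion telescopes to
$$N\prod_{i=1}^{j-1}x_i^{1-\kappa}=\beta\,\Delta^{2-j}/x_j .$$
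Take $\Delta=2c_1c_2c_3$. The expected number of slow chains of any length $j\ge2$ that end in $H(x_j)$ is then $\lesssim\sum_jc_3^j\Delta^{2-j}\beta\lesssim\beta$. Discard their starting nodes.

Consider a remaining node that is not near $H(x_1)$. Every chain from it has $v_i\notin H(x_i)$ for all $i\ge1$, since a first violation would have caused the node to be discarded. Its chains to $\star$ are therefore slow, and by (17) they have length at least $n+1$. Since $\mu_\star\asymp Nz_0$, the expected sum of $\bar a$ over these nodes is
$$\lesssim\sum_{j\ge n+1}(c_1c_3N^{-b})^j\,\frac{\beta\Delta^{1-n}z_0}{x_{n+1}}\,N^{(2b-1)(j-n-1)}\lesssim\beta\tau .$$
So the expected number of them with $\bar a\ge\tau$ is $O(\beta)$. ∎

The last ingredient rules out near ties between nodes of large degree.

**Lemma A.8.** *Fix $k'>0$. Let $u,v$ be distinct blue nodes, depending on $N$, with $1\ll u,v\ll N$ and $\mu_u\asymp\mu_v\to\infty$. Then the event*
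$$\mathcal E=\mathcal G\cap\{a(u)>0,\ |a(u)-a(v)|\le k'a(u)/\lambda\}$$
*has probability tending to zero.*

*Proof.* Call a tail $w>N/2$ *pendant* if its first head is $u$ or $v$, and its other $d-1$ heads lie outside $\{u,v\}$ and have indegree $1$. Call those other heads *leaves*. Let $n$ be the number of pendant tails.

Take $w>N/2$ whose first edge is blue. That edge hits $u$ with probability $\gtrsim\mu_u/N$. With probability $\gtrsim1$, its siblings hit distinct nodes of $(N/4,N/2]$ whose $\Gamma$-values lie in $[1,2]$. Every other edge hits these nodes with probability $O(1/N)$, so with probability $\gtrsim1$ none does. Hence $\mathbb En\gtrsim\mu_u$.

Deleting an edge changes $n$ by at most $1$, and only $O(D_u+D_v)$ deletions change it. The Efron–Stein inequality gives $\operatorname{Var}n\lesssim\mu_u$. Thus $n\to\infty$ in probability.

The set of pendant tails does not depend on their choices between $u$ and $v$. Condition on everything except these choices. The number $X$ that choose $u$ is binomial with parameters $n$ and $\mu_u/(\mu_u+\mu_v)$, so each value has probability $O(n^{-1/2})$. It now suffices to show that two outcomes in $\mathcal E$ have values $X,\tilde X$ with $s=\tilde X-X$ bounded. We mark the second outcome by tildes, and order the two so that $\tilde a(u)\ge a(u)$.

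Remove the edges of the pendant tails, and let $M_0$ be the resulting matrix $M$, restricted to the non-leaves. Solving for the scores of the leaves shows that, on the non-leaves,
$$\lambda a=(M_0+V)a,\qquad V=\phi\,\big(X\,\mathbf e_u\mathbf e_u^T+(n-X)\,\mathbf e_v\mathbf e_v^T\big),\qquad \phi=\frac{\lambda}{\lambda-d+1}.$$
On $\mathcal G$ we have $n\le D_u+D_v=o(\lambda)$, because $\xi_u,\xi_v\to0$. Hence $\tilde V-V$ equals $\tilde\phi s\,(\mathbf e_u\mathbf e_u^T-\mathbf e_v\mathbf e_v^T)$ plus a diagonal matrix supported on $\{u,v\}$ with norm $o(|\tilde\lambda-\lambda|)$.

By symmetry of the matrices,
$$(\tilde\lambda-\lambda)\langle a,\tilde a\rangle=\langle a,(\tilde V-V)\tilde a\rangle .$$
Here $\langle a,\tilde a\rangle\ge1$, $a(v)\sim a(u)=o(1)$ and $\tilde a(v)\sim\tilde a(u)=o(1)$. It follows that $|\tilde\lambda-\lambda|=o(|s|\,\tilde a(u))$.

Put $\chi=\mathbf e_u-\mathbf e_v$. Subtracting the two eigenvector equations away from $\star$ gives
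$$(\lambda-M_0'-V')(\tilde a'-a')=(\tilde V'-V')\tilde a'-(\tilde\lambda-\lambda)\tilde a'=s\,\tilde a(u)\,(\chi+o(1)),$$
with the error measured in $\ell^2$. The matrix on the left is symmetric, with spectrum in $[c\lambda/2,\lambda]$. Inverting it and taking the inner product with $\chi$ gives
$$|\langle\chi,\tilde a-a\rangle|\ge(2-o(1))\,|s|\,\tilde a(u)/\lambda .$$
Since both outcomes lie in $\mathcal E$, the left side is at most $(2+o(1))k'\tilde a(u)/\lambda$. So $|s|\le k'+1$ for large $N$. ∎

**Proof of Theorem 3.1, part 2, for $N^b\ll m\ll N$.** Fix $\varepsilon>0$. Choose $L$ so that $\theta_m\ge\theta$ with probability at least $1-\varepsilon$ for large $N$.

*Step 1: almost all of $T$ is near the old nodes.* In Lemma A.7, take $x_1=\Lambda z$, $x_2=\Lambda'y_2$ and $n=\ell$, with constants $\Lambda,\Lambda'\ge1$. For $i\ge2$,
$$\log(x_{i+1}/y_{i+1})=\kappa\log(x_i/y_i)-\log(\Delta L^i).$$
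So a large enough $\Lambda'$, depending on $L$, ensures that $x_i\ge y_i$ for all $i\ge2$. The lemma then applies with $\tau\le\theta$ and $\beta=\Lambda^{1-\kappa}\Lambda'L^{1+\kappa}m$.

Choose $\Lambda$ large and put $H=H(\Lambda z)$. With probability at least $1-2\varepsilon$, all but $\varepsilon m$ nodes of $T$ are near $H$. Note that $|H|=o(m)$.

Apply the lemma once more, with $n=\ell+2$, to the sequence given by $\hat x_{i+2}=x_i$ for $i\ge2$ and $\hat x_i=(\Delta\hat x_{i+1})^{1/\kappa}$ for $i=3,2,1$. Its first three terms are at least $z$ and tend to $0$. Now $\beta=O(N\hat x_1)$ and $\tau\le\theta N^{-2b}\le\theta/N$. Adding the nodes near $H(\hat x_1)$, we obtain
$$\mathbb E\,\#\{v:\bar a(v)\ge\theta/N\}=o(N). \tag{18}$$

*Step 2: almost all edges into $H$ are clean.* Fix a large $k$. Let $X_w$ be the set of nodes that, in $G-w$, are near $H$, have indegree at least $k$, or have $\bar a_w\ge\theta/N$. This set is independent of the edges of $w$. By (18), $\mathbb E|X_w|\le dN/k+o(N)$ uniformly in $w$.

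Call an edge from $w$ into $H$ *clean* if its siblings have distinct heads outside $X_w$. Call these heads its *companions*. Expose the siblings one at a time, adding each head to $X_w$. By (6), (7) and Jensen's inequality, the expected number of unclean edges into $H$ is
$$\lesssim\sum_{w\le N}\Lambda m\,N^{-b}w^{b-1}\cdot N^{1-b}w^{b-1}\big(k^{-1}+o(1)\big)^{1-b}\lesssim\Lambda m\,\big(k^{-1}+o(1)\big)^{1-b}.$$
For large $k$, there are thus at most $\varepsilon m$ unclean edges with probability at least $1-\varepsilon$.

Different clean edges have different tails. They also have disjoint sets of companions, because a companion of one remains near $H$ when the edges of the other tail are removed.

*Step 3: companions enter $T$ together.* Let $k'$ be a large multiple of $k$, and put
$$S=\{u\in H:a(u)>\lambda\theta_m\},\qquad S_0=\{u\in H:(\lambda-k')\theta_m\le a(u)\le\lambda\theta_m\}.$$
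We work on the event $\theta_m\ge\theta$. Let $v$ be a companion of a clean edge into $u$. If $u\in S$, then $v\in T$ by (16). If $u\notin S\cup S_0$, then (16) gives
$$\lambda a(v)\le\theta_m+\big(1+O(k/\lambda)\big)(\lambda-k'+1)\theta_m<\lambda\theta_m,$$
so $v\notin T$.

We claim that $\mu(S_0\cap B)=o_P(m)$. For small $\eta>0$, let $H_\eta$ consist of the blue nodes of $H\setminus H(\eta z)$ with $\eta z^{-\kappa}\le\mu_u\le(\eta z)^{-\kappa}$. By (6), the other blue nodes of $H$ have total $\mu$-mass at most
$$\mu(H(\eta z))+|H|\,\eta z^{-\kappa}+(\eta z)^\kappa\sum_{u\notin H(\eta z)}\mu_u^2\lesssim\Lambda^{1+\kappa}\eta m .$$
Two distinct nodes of $H_\eta$ both lie in $S_0$ with probability $o(1)$, by Lemma A.8 with $2k'$ in place of $k'$. This is uniform, since the lemma applies to the worst pair for each $N$. Also $\sum_{u\in H_\eta}\mu_u^2=O(z^{-\kappa}m)=o(m^2)$, because $z\gg z_0$. Hence $\mathbb E\big[\mu(S_0\cap H_\eta)^2\big]=o(m^2)$. Letting $\eta\to0$ proves the claim.

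*Step 4: counting colors.* We have $\sum_{u\in H}\sqrt{\mu_u}\le\sqrt{|H|\,\mu(H)}=o(m)$. By (7), $\mathbb E\,D(H\cap R)\lesssim N(|H|/N)^{1-K_R}=o(m)$. Together with (9) and the variance bounds, this gives
$$D(H\cap R)+\sum_{u\in H\cap B}\Big(|D_u-\mu_u|+|Y_u-(d-1)q\mu_u|\Big)=o_P(m). \tag{19}$$
In particular, $D(S_0)=o_P(m)$.

By Steps 1–3, with probability $1-O(\varepsilon)$, the set $T$ differs in $O(\varepsilon m)$ nodes from the set of companions of clean edges into $S$. Hence
$$m=(d-1)D(S)+O(\varepsilon m),\qquad |T\cap R|=Y(S)+O(\varepsilon m),$$
with constants that depend only on $d$. The bound (19) controls all subsets of $H$ at once, so $Y(S)=(d-1)q\,D(S)+o_P(m)$. Therefore $|T\cap R|=qm+O(\varepsilon m)$ with probability $1-O(\varepsilon)$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

### A.6 The top of the ranking

**Lemma A.9.** *We have $\max_{v\in R}W_{v\star}=O_P(1)$ and $\max_{v\in R}|\lambda a(v)-W_{v\star}|=o_P(1)$.*

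*Proof.* The event $W_{uv}\ge d^2j$ requires $j$ distinct tails, so its probability is at most $(\mathbb EW_{uv})^j/j!$. Since $b<\frac23$, Lemma A.2(c) gives $\sum_v(\Gamma_vv^{b-1})^3<\infty$. Now (8) and a union bound, with $j\ge3$ large, prove the first claim. With $j=\lceil\log N\rceil$, they show that whp $W_{uv}=O(\log N)$ for all red $v$ and all $u$.

By (10), $\max_{v\in R}D_v=O_P(N^{1/2})$. Also $\mathbb E\|W_{\cdot\star}\|_2^2\lesssim N^b+N^{4b-2}\lesssim N^b$, so $\|a'\|_2=O_P(N^{-b/2})$ by (14). In the identity
$$(\lambda-D_v)\,a(v)=W_{v\star}+\sum_{u\ne\star}W_{vu}\,a(u),$$
the last sum is at most
$$\big(dD_v\max_uW_{vu}\big)^{1/2}\|a'\|_2=O_P\big(N^{1/4-b/2}\sqrt{\log N}\big)=o_P(1),$$
uniformly over red $v$. Since $\max_{v\in R}D_v/\lambda=o_P(1)$, the second claim follows. ∎

**Proof of Theorem 3.1, part 2, for $m\ll N^b$.** By passing to subsequences, it suffices to treat two cases.

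*Case 1: $m\ll N^{2-1/b}$.* Choose $x$ with $m\ll Nx^{1+\kappa}\ll N^{2-1/b}$. Then $x\gg z_0$ and $z_0x^{-\kappa}\to\infty$. Each $v\in H^+(x)$ has $\mathbb EW_{v\star}\gtrsim z_0x^{-\kappa}$. By the inequalities of Chebyshev and Markov, whp half of these nodes satisfy $\lambda a(v)\ge W_{v\star}\gtrsim z_0x^{-\kappa}$. By (17), they number more than $m$. By Lemma A.9, whp they outrank every red node.

*Case 2: $N^{2-1/b}\lesssim m\ll N^b$.* Put $x=Lm/N^b$ for a large constant $L$. Then $x\to0$ and $x^\kappa\ge z_0$. Take two disjoint pools of size $\gtrsim N$.

Whp, the first pool gives half of the nodes of $H^+(x)$ an indegree of at least $y=cx^{-\kappa}$. The second pool joins $\star$ to each of these nodes with probability $\gtrsim z_0x^{-\kappa}$. Whp this produces $\gtrsim N^bx=Lm$ nodes $v\ne\star$ with
$$\lambda a(v)\ge1+D_v\,a(v)\ge1+y/\lambda .$$
So, for large $L$, every node of $T$ has $\lambda a(v)\ge1+y/\lambda$. By Lemma A.9, whp every red node $v$ of $T$ is linked to $\star$. Let $w$ be the tail of such a link. We count three kinds of links from $\star$ to a red node of $T$.

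First, $w$ may have a repeated head. An edge of $w$ hits any given node with probability $O(w^{b-1})$. So the expected number of these links is $\lesssim\sum_ww^{2b-2}\lesssim N^{2b-1}$.

Second, $v$ may also be linked to $\star$ in $G-w$. By (8), the expected number of these links is at most $\sum_{v\in R}(\mathbb EW_{v\star})^2\lesssim N^{2b-1}$.

For the remaining links, (16) with $u=\star$ gives
$$y\lesssim N^{2b}\,\bar a_w^{\ge2}(v)+D_v+N^b\,\Sigma_w .$$
Sum the right side over all links from $\star$ to a red node whose tail has distinct heads. We use (7), (8), (15) and the independence of $G-w$ from the edges of $w$. Up to constants, the three expected sums are at most
$$N^{2b-1}\sum_{v\in R}\Gamma_v^2v^{2b-2}\lesssim N^{4b-2},$$
$$\sum_{v\in R}\Gamma_vv^{b-1}\big(1+\Gamma_v(N/v)^{K_R}\big)\lesssim N^b,$$
$$N^b\sum_ww^{b-1}\sum_{u\ne\star}\mu_uN^{-b}w^{b-1}\,\frac{\mu_u}N\lesssim N^{4b-2}.$$
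All three are $O(N^b)$, because $b<\frac23$. So there are $O_P(N^b/y)$ links of the third kind. Since $N^{2b-1}=N^bz_0\le N^bx^\kappa$, we conclude that
$$|T\cap R|=O_P(N^bx^\kappa)=O_P(m\,x^{\kappa-1})=o_P(m).\qquad∎$$

**Proof of Theorem 3.1, part 2, for the indegree ranking.** Let $m\ll N$. Define $x$ by $Nx^{1+\kappa}=Lm$, with $L$ so large that (17) gives $|H^+(x)|\ge2m$. By (9) and the inequalities of Chebyshev and Markov, whp half of these nodes have indegree at least $x^{-\kappa}/2$. By (10), the number of red nodes with such an indegree is $O_P(Nx^{2\kappa})=O_P(m\,x^{\kappa-1})=o_P(m)$. This completes the proof of Theorem 3.1. ∎
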